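# Structural Rank Predicts Numerical Rank: Hankel Basis Selection in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximum matching selects a Hankel sub-block of full structural rank, but spectral learning needs full numerical rank. We prove that the two ranks agree in two senses. First, for every finite set of strings, they are equal for generic weights. An arbitrary maximum matching can still select a singular block, but one that prefers long prefixes and suffixes selects a minimal basis, and it can be found in deterministic almost-linear time. Second, we consider the raw counts of $n$ strings drawn from any rational stochastic language with full support on at least two symbols. If $\beta$ is its Heaps exponent, both ranks are $n^{\beta/(2-\beta)+o(1)}$, while their expected difference is at most $n^{\beta/2+o(1)}$. With random tie-breaking, the same algorithm retains all but a polynomially small fraction of the numerical rank.

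## 1 Introduction

Spectral methods learn a weighted automaton or a Hidden Markov Model by factorizing a Hankel matrix of string statistics (Hsu et al., 2012). The complete matrix has a row for every observed prefix and a column for every observed suffix, and is usually too large to factorize. *Basis selection* asks for a small sub-block with the same rank.

Early approaches keep all observed prefixes and suffixes (Bailly et al., 2009), keep only the short ones (Hsu et al., 2012), or cut sampled strings at random (Balle et al., 2012). Quattoni et al. (2017) proposed keeping the endpoints of a maximum matching in the graph of non-zero entries. The size of this matching is the *structural rank*, and it can be remarkably close to the numerical rank: one of their matrices has 52,450 rows, structural rank 313 and numerical rank 312. Their optimality lemma, however, assumes that the two ranks agree, and they leave open the problem of bounding the gap. They also interpret the structural rank, without proof, as the number of states needed by the hardest function on the given support.

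Zhao and Penn point out this lack of analysis and compute a full numerical rank basis by divide-and-conquer elimination. For a minimal basis of a matrix of rank $r$, their time bound is at least of order $r^\omega$, where $\omega\ge2$ is the matrix multiplication exponent. The same is true of the general rank algorithm of Cheung et al. (2013). It is therefore natural to ask how much rank a matching really loses.

The difficulty is that one string occupies many entries of a Hankel matrix. Edmonds (1967) equates generic and structural rank when all non-zero entries are independent. Reißig (2004), in the closest work on repeated entries, proves the equality for block triangular Toeplitz matrices. In our terms, this is the case in which every string is a power of one fixed letter between two markers. Rank and matching number are also known to be close in several models of sparse random matrices (Bordenave et al., 2011; Coja-Oghlan et al., 2023; Glasgow et al., 2023). Those models do not include the dependence between entries that is present here.

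In this paper, we give an algorithm, LONGEST-FIRST, and prove three results.

1. For every finite support over every alphabet, the algorithm returns a minimal basis for all weights outside the zero set of a non-zero polynomial (Theorem 1). In particular, generic rank equals structural rank.
2. Its run-time is almost linear in the total length of the distinct strings, whatever the rank (Theorem 2).
3. For raw counts sampled from a rational language with full support, which is the setting of Zhao and Penn, the algorithm loses a vanishing fraction of the rank. We also determine the growth exponent of the rank itself (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. A *cut* of $w\in\Sigma^*$ is a pair $(p,s)$ with $ps=w$. We write $\mathrm{pre}(w)$ and $\mathrm{suf}(w)$ for the sets of prefixes and suffixes of $w$, both including $\epsilon$ and $w$.

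A set $R\subseteq\Sigma^*$ is a *right ideal* if $R\Sigma\subseteq R$, that is, if its complement is prefix-closed. A set $C$ is a *left ideal* if $\Sigma C\subseteq C$. Reversing all strings exchanges these notions, and exchanges rows with columns. This is the symmetry invoked in our proofs.

The sub-block of a matrix $\mathbf M$ with rows $P$ and columns $S$ is $\mathbf M^{(P,S)}$. Vectors have finite support, and $e_p$ is a standard basis vector. As in the work cited above, *numerical rank* means the exact rank of a matrix with its given entries.

### 2.2 Weighted Automata and Stochastic Languages

A weighted automaton (WA) with $k$ states computes $f(w)=\alpha_0^\top\mathbf A_w\alpha_\infty$. Here $\alpha_0,\alpha_\infty\in\mathbb R^k$, and $\mathbf A_w=\mathbf A_{w_1}\cdots\mathbf A_{w_{|w|}}$ is a product of $k\times k$ matrices. The Hankel matrix of $f$ is $\mathbf H_f(p,s)=f(ps)$. Its rank is the least number of states of a WA computing $f$ (Fliess, 1974).

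A stochastic language $\mathcal L$ is a probability distribution on $\Sigma^*$. It is *rational* if a WA computes it, possibly with negative weights. It has *full support* if $\mathcal L(w)>0$ for all $w$. For $t\ge1$, put
$$V(t)=\sum_w\big(1-(1-\mathcal L(w))^t\big).$$
For integer $t$, this is the expected number of distinct strings among $t$ independent samples.

### 2.3 Hankel Matrices and Their Graphs

Let $W$ be a non-empty finite multi-set of strings, and let $\mathbf H_w(p,s)=\mathbf 1_{ps=w}$. The *empirical* Hankel matrix is $\mathbf H=\sum_{w\in W}\mathbf H_w$, where we omit the normalization. The *generic* Hankel matrix is $\mathbf X=\sum_w x_w\mathbf H_w$, with one indeterminate for each distinct string of $W$. Its rank is taken over the field of rational functions. Both matrices have $N=\sum_w(|w|+1)$ non-zero entries, where the sum is over distinct strings.

A pair $(P,S)$ is a *basis* of a matrix if its sub-block has the rank of the whole matrix. It is *minimal* if $|P|$ and $|S|$ both equal that rank.

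The bipartite graph $G$ joins row $p$ to column $s$ when $ps\in W$. Let $\nu(R,C)$ be the size of a maximum matching between rows $R$ and columns $C$. We abbreviate $\nu(R)=\nu(R,\Sigma^*)$ and $\nu=\nu(\Sigma^*)$. By König's theorem, $\nu(R,C)$ is also the minimum size of a vertex cover of that subgraph. It bounds the rank of the corresponding sub-block for all weights on $W$.

We use three standard facts.

- **Independent entries.** If the non-zero entries of a matrix are distinct indeterminates, its rank equals its matching number (Edmonds, 1967).
- **Matroid structure.** The function $R\mapsto\nu(R)$ is the rank function of a transversal matroid. Call $p$ *free over* $R$ if $\nu(R\cup\{p\})>\nu(R)$. A row that is free over $R$ is free over every subset of $R$. Adding any set of non-free rows to $R$ leaves $\nu(R)$ unchanged.
- **Sylvester's inequality.** Applied to a rank factorization of $\mathbf M$, it gives
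$$\operatorname{rank}\mathbf M^{(P,S)}\ge\operatorname{rank}\mathbf M^{(P,\Sigma^*)}+\operatorname{rank}\mathbf M^{(\Sigma^*,S)}-\operatorname{rank}\mathbf M.\tag{1}$$

## 3 Properties of Hankel Matrices

Throughout this section, $R$ is a right ideal and $C$ is a left ideal. All three propositions rest on moving symbols across a cut.

**Proposition 1.** *The subgraph of $G$ on $R\times C$ has a minimum vertex cover $(P,S)$ such that $R\setminus P$ is a right ideal and $C\setminus S$ is a left ideal.*

*Proof.* Among the minimum covers, choose one with $|P|$ least. Put $A=R\setminus P$ and $B=C\setminus S$. Fix $\sigma\in\Sigma$ and let
$$D=\{p\in A:p\sigma\in P\},\qquad E=\{s\in B:\sigma s\in S\}.$$
The pair $(P\setminus D\sigma,\ S\cup E)$ is a cover. Indeed, an edge that it misses has the form $(p\sigma,s)$ with $p\in D$ and $s\in B\setminus E$. Then $\sigma s\in B$, so $(p,\sigma s)$ is an edge missed by $(P,S)$, which is impossible. By symmetry, $(P\cup D,\ S\setminus\sigma E)$ is a cover.

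The sizes of these covers differ from the minimum by $|E|-|D|$ and $|D|-|E|$. Hence $|D|=|E|$, and both covers are minimum. The choice of $P$ forces $D=\emptyset$, and so $E=\emptyset$. □

When $R=C=\Sigma^*$, the set $P$ is prefix-closed and $S$ is suffix-closed. Moreover,
$$W\subseteq P\cup S\cup P\Sigma S.\tag{2}$$
To see this, take $w\in W\setminus P$. Its first cut whose prefix is outside $P$ must have its suffix in $S$.

The next proposition shows that the repetitions in a Hankel matrix cost no rank for generic weights.

**Proposition 2.** $\operatorname{rank}\mathbf X^{(R,C)}=\nu(R,C)$.

*Proof.* Take $P,S,A,B$ as above. Then
$$\mathbf X^{(R,C)}=\begin{pmatrix}\mathbf X^{(P,S)}&\mathbf X^{(P,B)}\\ \mathbf X^{(A,S)}&0\end{pmatrix}.$$
Since $|P|+|S|=\nu(R,C)$, it suffices to show that $\mathbf X^{(A,S)}$ has independent columns and $\mathbf X^{(P,B)}$ has independent rows. By symmetry, we prove only the former. Each edge of a maximum matching contains exactly one vertex of the cover, so $S$ can be matched into $A$.

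Suppose that
$$\sum_{s\in Q}c_s\mathbf X(p,s)=0\quad\text{for all }p\in A,$$
where $\emptyset\ne Q\subseteq S$ and every $c_s\neq0$. Choose a longest string $u$ for which $Q'=uQ\cap S$ is non-empty. It exists because $S$ is finite and $u=\epsilon$ qualifies.

For $p\in A$ we have $pu\in A$, and therefore $\sum_{s\in Q}c_s\mathbf X(p,us)=0$. A column $us\notin S$ belongs to $B$ and vanishes on $A$. Thus the columns of $\mathbf X^{(A,Q')}$ are dependent.

No member of $Q'$ is a proper suffix of another. Otherwise, $vus\in S$ for some $s\in Q$ and $v\ne\epsilon$, contrary to the choice of $u$. Each string of $W$ consequently has at most one suffix in $Q'$, so the non-zero entries of $\mathbf X^{(A,Q')}$ are distinct indeterminates. Since $Q'$ can be matched into $A$, its columns are independent, a contradiction. □

To handle actual counts, we need to know when the weight of one string affects the rank. Let $\mathbf M$ be a Hankel matrix over any field, with finitely many non-zero entries, and put $\mathbf M'=\mathbf M^{(R,C)}$. A row $p$ of $\mathbf M'$ is *essential* if it is outside the span of the other rows. Equivalently, $\mathbf M'y=e_p$ for some $y$. Essential columns are defined symmetrically.

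We call a cut $(p,s)\in R\times C$ *fragile* if either of the following holds:

- row $p$ is essential, but is no longer essential after the columns in $\mathrm{suf}(s)$ are deleted;
- column $s$ is essential, but is no longer essential after the rows in $\mathrm{pre}(p)$ are deleted.

**Proposition 3.** *If $w$ has $\varphi$ fragile cuts, then for all non-zero scalars $x,x'$,*
$$\operatorname{rank}(\mathbf M+x\mathbf H_w)^{(R,C)}-\operatorname{rank}(\mathbf M+x'\mathbf H_w)^{(R,C)}\le2\varphi.$$

*Proof.* Let $(p_1,s_1),\dots,(p_m,s_m)$ be the cuts of $w$ in $R\times C$, in order of increasing prefix length. Let $a$ be the first index for which $p_a$ is not essential, or $m+1$ if there is none. Let $b$ be the last index for which $s_b$ is not essential, or $0$ if there is none.

We first show that $e_{p_a},\dots,e_{p_m}$ are independent modulo the column space of $\mathbf M'$. Suppose that
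$$\mathbf M'y=\sum_{i=a}^hc_ie_{p_i},\qquad c_h\ne0.$$
Write $p_h=p_au$. Define $y'(us)=y(s)$ for $s\in C$, and let $y'$ be zero elsewhere. As $R$ and $C$ are ideals, $y'$ is supported in $C$, and
$$(\mathbf M'y')(p)=(\mathbf M'y)(pu)\quad\text{for all }p\in R.$$
This vector equals $c_h$ at $p_a$. Its other non-zero coordinates are proper prefixes of $p_a$ in $R$. Since $C$ is a left ideal, these are among $p_1,\dots,p_{a-1}$, whose unit vectors lie in the column space. Hence $e_{p_a}$ lies in the column space too, a contradiction. By symmetry, $e_{s_1},\dots,e_{s_b}$ are independent modulo the row space.

Now divide the indices of the non-fragile cuts into three groups:
$$\Gamma_1:\ i<a,\qquad \Gamma_2:\ a\le i\le b,\qquad \Gamma_3:\ i\ge a\text{ and }i>b.$$
Every index in an earlier group is smaller than every index in a later one. Put $\mathbf E_j=\sum_{i\in\Gamma_j}e_{p_i}e_{s_i}^\top$.

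For $i\in\Gamma_1$, row $p_i$ is essential and its cut is not fragile. So there is a vector $y_i$ with $\mathbf M'y_i=e_{p_i}$ and $y_i(s_l)=0$ for all $l\ge i$. The matrix $\mathbf Y=\sum_{i\in\Gamma_1}y_ie_{s_i}^\top$ is therefore nilpotent, and
$$\mathbf M'\mathbf Y=\mathbf E_1,\qquad \mathbf E_2\mathbf Y=\mathbf E_3\mathbf Y=0.$$
Likewise, for $i\in\Gamma_3$ there is a vector $z_i$ with $z_i^\top\mathbf M'=e_{s_i}^\top$ and $z_i(p_l)=0$ for all $l\le i$. The matrix $\mathbf Z=\sum_{i\in\Gamma_3}e_{p_i}z_i^\top$ is nilpotent, with $\mathbf Z\mathbf M'=\mathbf E_3$ and $\mathbf Z\mathbf E_2=0$. It follows that
$$\mathbf M'+x(\mathbf E_1+\mathbf E_2+\mathbf E_3)=(\mathbf I+x\mathbf Z)(\mathbf M'+x\mathbf E_2)(\mathbf I+x\mathbf Y).$$
The outer factors are invertible. By the two independence statements, the middle factor has rank $\operatorname{rank}\mathbf M'+|\Gamma_2|$ for every $x\ne0$. Restoring the fragile cuts changes the rank by at most $\varphi$, both for $x$ and for $x'$. □

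## 4 A Matching Algorithm for Basis Selection

### 4.1 Description of the Algorithm

The algorithm scans the prefixes from longest to shortest, and keeps each one that enlarges the maximum matching. It then does the same for the suffixes.

**Algorithm 1** LONGEST-FIRST$(W)$

```
1: sort the prefixes of W by decreasing length, breaking ties in any way
2: P* ← ∅
3: for each prefix p in this order do
4:     if P* ∪ {p} can be matched in G then P* ← P* ∪ {p}
5: compute S* from the suffixes in the same way, again using all of G
6: return (P*, S*)
```

This is the greedy algorithm for a matroid, so $|P^*|=|S^*|=\nu$. A prefix is kept exactly when it is free over the set of all earlier prefixes.

Quattoni et al. (2017) also start from long prefixes, as part of a heuristic for speeding up augmentation. Here the order is imposed on both sides, and it is what gives the rank guarantee.

### 4.2 Simple Case with Four Strings

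A small example shows why the choice of matching matters. Give the strings $ba,\ baaa,\ caa,\ caaa$ non-zero weights $x_1,x_2,x_3,x_4$. Row $\epsilon$ and columns $\epsilon,a,aa,aaa$ cover $G$, so
$$(\epsilon,ba),\quad(b,a),\quad(ba,aa),\quad(c,aaa),\quad(caa,\epsilon)$$
is a maximum matching. The rows $b,ba,c,caa$ vanish outside the columns $\epsilon,a,aa,aaa$, where they form the matrix
$$\begin{pmatrix}0&x_1&0&x_2\\x_1&0&x_2&0\\0&0&x_3&x_4\\x_3&x_4&0&0\end{pmatrix}.$$
This matrix annihilates $(x_2x_4,\,-x_2x_3,\,-x_1x_4,\,x_1x_3)^\top$. The matching thus selects a singular block for *every* choice of weights. With alphabetical tie-breaking, LONGEST-FIRST instead selects the prefixes and suffixes of $baaa$, whose block has determinant $\pm x_2^5$.

The loss can be a constant fraction of the rank. Take $m$ copies of the example on disjoint alphabets, and append to the strings of each copy its own end marker. Then $\nu=4m+2$, while the above choice in each copy gives a block of rank at most $3m+2$.

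### 4.3 General Case

**Theorem 1.** *For every $W$ and every way of breaking ties, $\det\mathbf X^{(P^*,S^*)}$ is a non-zero polynomial of degree $\nu$. If $f$ is supported on $W$ and its values are not a zero of this polynomial, then $\operatorname{rank}\mathbf H_f=\nu$ and $(P^*,S^*)$ is a minimal basis of $\mathbf H_f$.*

*Proof.* At any point of the scan, let $R$ consist of the prefixes scanned so far, together with all strings that are not prefixes of $W$. The latter index zero rows. Since longer prefixes are scanned first, $R$ is a right ideal. Proposition 2 gives $\operatorname{rank}\mathbf X^{(R,\Sigma^*)}=\nu(R)$.

A prefix is therefore kept exactly when its row of $\mathbf X$ is independent of the earlier rows. So $P^*$ is a row basis of $\mathbf X$, and by symmetry $S^*$ is a column basis. By (1), their block is non-singular. The statement about $f$ follows because $\operatorname{rank}\mathbf H_f\le\nu$. □

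The theorem applies to any statistic with finite support, including substring counts. Suppose that each non-zero value is replaced by an independent uniform choice from $q$ values, which may be arbitrarily close to it. By the Schwartz–Zippel lemma, $(P^*,S^*)$ is a minimal basis of the perturbed matrix with probability at least $1-\nu/q$. Some condition on the weights is necessary: for $W=\Sigma^2$ with equal weights, the rank is $3$ while $\nu=|\Sigma|+2$.

We remark that a minimal WA for generic $f$ can be written down without arithmetic. Its states are the vertices of the cover $(P,S)$ in (2). It has transitions of weight $1$ from $p$ to $p\sigma$ inside $P$, and from $\sigma s$ to $s$ inside $S$, each reading $\sigma$. When $p\in P$ and $p\sigma\notin P$, it moves from $p$ to each $s\in S$ on $\sigma$ with weight $f(p\sigma s)$. The final weight is $f(p)$ at $p\in P$ and $1$ at $\epsilon\in S$. It starts at $\epsilon\in P$, or with weight $f(s)$ at each $s\in S$ if $P$ is empty. Every string has at most one accepting path, and the argument for (2) shows that the WA computes $f$.

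### 4.4 Run-time Complexity

**Theorem 2.** *Given the distinct strings of $W$ and the tie-breaking orders, the output of* LONGEST-FIRST *can be computed deterministically in time $N^{1+o(1)}$.*

*Proof.* A prefix trie and a suffix trie yield $G$ in time $O(N\log N)$. Form the usual unit-capacity network for bipartite matching, and give cost $i$ to the arc from the source to the $i$th prefix in the order. A maximum flow of minimum cost selects a minimum-cost basis of the transversal matroid. The costs are distinct, so this is the greedy basis $P^*$.

Maximum flows and minimum-cost flows on $m$ arcs, with polynomially bounded integer capacities and costs, can be computed deterministically in time $m^{1+o(1)}$ (van den Brand et al., 2023). Here $m=O(N)$. The set $S^*$ is obtained in the same way. □

## 5 Analysis on Sampled Data

Empirical counts are far from generic, since many of them equal $1$. We now show that the randomness of the sample nearly compensates for this.

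**Setup.** Let $|\Sigma|\ge2$, and let $\mathcal L$ be a fixed rational stochastic language with full support. The multi-set $W$ consists of $n$ independent samples $w_1,\dots,w_n$. LONGEST-FIRST breaks ties uniformly at random. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\mathcal L$.

**Theorem 3.** *There is a $\beta\in(0,1)$ such that $V(n)=n^{\beta+o(1)}$. Put*
$$\rho=\frac{\beta}{2-\beta},\qquad \delta=\frac12\Big(\rho-\frac\beta2\Big)=\frac{\beta^2}{8-4\beta}.$$
*Then:*

*(a) $\mathbb E[\nu-\operatorname{rank}\mathbf H]\lesssim V(\sqrt n)=n^{\beta/2+o(1)}$;*

*(b) $\mathbb E\nu\le n^{\rho+o(1)}$, and $\nu\gtrsim n^\rho$ with probability tending to $1$;*

*(c) $\mathbb E[\nu-\operatorname{rank}\mathbf H^{(P^*,S^*)}]\le n^{\rho-\delta+o(1)}$.*

*Consequently, with probability tending to $1$, $\operatorname{rank}\mathbf H=n^{\rho+o(1)}$, and the selected $\nu\times\nu$ block has rank at least $(1-n^{-\delta+o(1)})\nu$.*

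We first establish Heaps' law for $\mathcal L$, and then prove one lemma for each part.

### 5.1 Heaps' Law

Power laws for Markov sources are classical (Rouault, 1978). We include a proof that covers signed automata.

Fix a minimal WA for $\mathcal L$, with $k$ states, and let $g(w)=\|\mathbf A_w\|$ be the operator norm. Then $g(\epsilon)=1$ and $g(ps)\le g(p)g(s)$. Choose strings $u_1,\dots,u_k$ and $v_1,\dots,v_k$ for which the matrix $(\mathcal L(u_iv_j))$ is invertible. The vectors $\alpha_0^\top\mathbf A_{u_i}$ form a basis, as do the vectors $\mathbf A_{v_j}\alpha_\infty$. Hence
$$\mathcal L(w)\lesssim g(w)\lesssim\sum_{i,j}\mathcal L(u_iwv_j).$$
It follows that $\sum_wg(w)<\infty$ and that, for $t\ge1$,
$$U(t):=\sum_w\min\{1,tg(w)\}\asymp\sum_w\min\{1,t\mathcal L(w)\}\asymp V(t).\tag{3}$$

**Lemma 1.** *Let $\beta=\inf\{\theta>0:\sum_wg(w)^\theta<\infty\}$. Then $0<\beta<1$ and $t^\beta\lesssim V(t)\le t^{\beta+o(1)}$. Moreover, $\mathcal L(\Sigma^h)$ decays exponentially in $h$.*

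*Proof.* The sums $Z_h(\theta)=\sum_{|w|=h}g(w)^\theta$ are submultiplicative in $h$. Since $\sum_hZ_h(1)$ converges, $Z_h(1)<1$ for some $h$. This gives the exponential decay. By continuity, $Z_h(\theta)<1$ for some $\theta<1$, so $\beta<1$.

By full support, no $\mathbf A_w$ is zero. Choose $u$ such that $\mathbf A_u$ has least rank, and let $E$ be its row space. Right multiplication by $\mathbf A_{\sigma u}$ maps $E$ into $E$. Its image is the row space of $\mathbf A_{u\sigma u}$, so by the choice of $u$ it is invertible on $E$. Hence, for some $c>0$, all $|\Sigma|^j$ strings $\sigma_1u\cdots\sigma_ju$ have $g\ge c^j$. The sum $\sum_wg(w)^\theta$ therefore diverges for small $\theta$, and $\beta>0$.

For $\beta<\theta\le1$ we have $U(t)\le t^\theta\sum_wg(w)^\theta$. This gives the upper bound on $V$.

For the lower bound, let $\Lambda$ be the set of strings all of whose prefixes have $g\ge1/t$. Then $\epsilon\in\Lambda$ and $|\Lambda|\le U(t)$. Every string is a product of members of $\Lambda\Sigma\setminus\Lambda$, each having $g<1/t$, followed by a member of $\Lambda$. Thus
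$$\sum_wg(w)^\theta\le\Big(\sum_{w\in\Lambda}g(w)^\theta\Big)\sum_{j\ge0}\big(|\Sigma||\Lambda|t^{-\theta}\big)^j.$$
For $0<\theta<\beta$ the left side is infinite, so $|\Sigma||\Lambda|\ge t^\theta$. Letting $\theta$ increase to $\beta$ gives $U(t)\ge t^\beta/|\Sigma|$. □

### 5.2 The Gap Between the Two Ranks

Part (a) is the case $R=\Sigma^*$ of the following lemma.

**Lemma 2.** *For every right ideal $R$ chosen independently of $W$,*
$$\mathbb E\big[\nu(R)-\operatorname{rank}\mathbf H^{(R,\Sigma^*)}\big]\lesssim V(\sqrt n),$$
*with a constant that does not depend on $R$.*

We replace the weights of the samples by indeterminates one at a time, as in Lindeberg's method. Beforehand, we delete a few random rows and columns so that fragile cuts become rare. This step adapts the pinning idea of Coja-Oghlan et al. (2023). We delete whole chains of prefixes and suffixes, so that the remaining rows and columns are ideals.

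*Proof.* Fix $R$. For finite sets $I,J\subseteq\Sigma^*$, define
$$F_{\mathbf M}(I,J)=|I|+|J|+\operatorname{rank}\mathbf M^{(R\setminus I,\ \Sigma^*\setminus J)}.$$
Adding one string to $I$ or $J$ increases $F_{\mathbf M}$ by $0$ or $1$. The increase is $0$ exactly when that string indexes an essential row or column of the remaining block. A row that depends on the other rows still does so after columns are deleted. Hence, for $I\subseteq I'$ and $J\subseteq J'$,
$$\Delta_{\mathbf M}(I,I';J,J'):=F_{\mathbf M}(I',J')-F_{\mathbf M}(I',J)-F_{\mathbf M}(I,J')+F_{\mathbf M}(I,J)\ge0.$$
This quantity is additive when either interval $I\subseteq I'$ or $J\subseteq J'$ is subdivided.

Suppose that $I$ is prefix-closed, $J$ is suffix-closed, and $(p,s)$ is fragile in the remaining block. If it is fragile because of its row, then $\Delta_{\mathbf M}(I,I\cup\{p\};J,J\cup\mathrm{suf}(s))=1$. The column case is symmetric. In both cases, additivity gives
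$$\Delta_{\mathbf M}\big(I,I\cup\mathrm{pre}(p);\,J,J\cup\mathrm{suf}(s)\big)\ge1.\tag{4}$$

Let $\pi$ be the probability distribution proportional to $g$. For some constant $\kappa$, we have $\mathcal L(ps)\le\kappa\pi(p)\pi(s)$ for all $p,s$. Put $t=\lceil\sqrt n\rceil$, and draw $p_1,\dots,p_t,s_1,\dots,s_t$ from $\pi$, independently of each other and of $W$. Let
$$I_a=\bigcup_{i\le a}\mathrm{pre}(p_i),\qquad J_b=\bigcup_{i\le b}\mathrm{suf}(s_i).$$
Submultiplicativity gives $\pi(p\Sigma^*)\le g(p)$ and $\pi(\Sigma^*s)\le g(s)$. Therefore $\mathbb E|I_t|\le U(t)$ and $\mathbb E|J_t|\le U(t)$.

Over the field $\mathbb R(x_1,\dots,x_n)$, define
$$\mathbf M_j=\sum_{i\le j}x_i\mathbf H_{w_i}+\sum_{i>j}\mathbf H_{w_i},\qquad \mathbf B_j=\mathbf M_j-x_j\mathbf H_{w_j}.$$
Then $\mathbf M_0=\mathbf H$. The coefficients of the distinct strings in $\mathbf M_n$ are algebraically independent, so $\mathbf M_n^{(R,\Sigma^*)}$ has rank $\nu(R)$ by Proposition 2. For any $0\le a,b<t$, it follows that
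$$\nu(R)-\operatorname{rank}\mathbf H^{(R,\Sigma^*)}\le|I_t|+|J_t|+\sum_{j=1}^n\big(F_{\mathbf M_j}(I_a,J_b)-F_{\mathbf M_{j-1}}(I_a,J_b)\big).\tag{5}$$

We have $\mathbf M_j=\mathbf B_j+x_j\mathbf H_{w_j}$ and $\mathbf M_{j-1}=\mathbf B_j+\mathbf H_{w_j}$. The string $w_j$ is independent of $(\mathbf B_j,I_a,J_b)$. By Proposition 3 and (4), the expectation of the $j$th summand in (5) is at most
$$2\sum_{p,s}\mathcal L(ps)\,\mathbb E\,\Delta_{\mathbf B_j}\big(I_a,I_a\cup\mathrm{pre}(p);J_b,J_b\cup\mathrm{suf}(s)\big)\le2\kappa\,\mathbb E\,\Delta_{\mathbf B_j}(I_a,I_{a+1};J_b,J_{b+1}).$$
The differences on the right telescope:
$$\sum_{0\le a,b<t}\Delta_{\mathbf B_j}(I_a,I_{a+1};J_b,J_{b+1})=\Delta_{\mathbf B_j}(\emptyset,I_t;\emptyset,J_t)\le|I_t|.$$
Averaging (5) over the $t^2$ pairs $(a,b)$ bounds the expected gap by $2U(t)+2\kappa nU(t)/t^2$. Since $t^2\ge n$, the lemma follows from (3). □

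### 5.3 The Size of the Rank

**Lemma 3.** *$\mathbb E\nu\le n^{\rho+o(1)}$, and $\Pr[\nu\le cn^\rho]\to0$ for some constant $c>0$.*

*Proof.* Place in a cover all rows and columns with $g\ge1/t$. There are at most $2U(t)$ of them. The expected number of edges that remain is at most
$$n\sum_{g(p),\,g(s)<1/t}\mathcal L(ps)\lesssim n\,(U(t)/t)^2.$$
Cover each remaining edge by one endpoint. Taking $t=n^{1/(2-\beta)}$ gives the upper bound.

The lower bound is an Occam argument in the sense of Blumer et al. (1987). Put $d=|\Sigma|$, and suppose that $\nu\le r$ for an integer $r\ge1$. By (2), the sample lies in a set $Q=P\cup S\cup P\Sigma S$, where $P$ is prefix-closed, $S$ is suffix-closed, and $|P|+|S|\le r$. Such a set has at most $m=dr^2$ strings. A trie is described by $d$ bits per node, so there are at most $4^{dr+1}$ possible sets $Q$.

By Lemma 1, there is an integer $t\lesssim m^{1/\beta}$ with $V(t)\ge2m$. On the other hand, $V(t)\le|Q|+t(1-\mathcal L(Q))$. Hence $1-\mathcal L(Q)\ge m/t\ge c_1r^{2-2/\beta}$ for a constant $c_1>0$. A union bound gives
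$$\Pr[\nu\le r]\le4^{dr+1}\exp\big(-c_1nr^{2-2/\beta}\big).$$
For $r=\lfloor cn^\rho\rfloor$, we have $nr^{2-2/\beta}\ge c^{-1/\rho}r$. The probability therefore tends to $0$ when $c$ is small enough. □

### 5.4 The Rank of the Selected Block

Lemma 2 does not apply directly to $P^*$, which depends on the sample and is not an ideal. We apply it instead at a sequence of checkpoints in the scan.

**Lemma 4.** *For $n\ge2$ and $0<\eta<1$,*
$$\mathbb E\big[\nu-\operatorname{rank}\mathbf H^{(P^*,\Sigma^*)}\big]\lesssim\eta\,\mathbb E\nu+\eta^{-1}V(\sqrt n)\log^2n.$$

*Proof.* Give every string $p$ an independent uniform label $\xi_p\in(0,1]$, and break ties by increasing label. Each set
$$R_{h,\tau}=\{p:|p|>h\}\cup\{p:|p|=h,\ \xi_p\le\tau\}$$
is an initial segment of the scanning order. It is also a right ideal independent of $W$.

By Lemma 1, we can choose an integer $T\lesssim\log n$ such that the expected number of observed prefixes longer than $T$ is at most $1$. Put $\tau_0=0$ and $\tau_j=(1+\eta)^{j-q}$ for $1\le j\le q$, where $q\lesssim\eta^{-1}\log n$ is large enough that $\tau_1\le1/n$. The sets $R_{h,\tau_j}$ with $h\le T$ form a chain
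$$R_{T,0}=R_0\subseteq R_1\subseteq\dots\subseteq R_m=\Sigma^*,\qquad m=(T+1)q.$$

Let $Y_0$ consist of the observed prefixes in $R_0$. For $i\ge1$, let $Y_i$ consist of the rows of $R_i$ that are free over $R_{i-1}$. Put $Y=\bigcup_iY_i$. A row that is free over all its predecessors is free over the preceding checkpoint, so $P^*\subseteq Y$.

We first show that $Y$ nearly spans the rows of $\mathbf H$. Write $r(Q)=\operatorname{rank}\mathbf H^{(Q,\Sigma^*)}$ and $d_i=\nu(R_i)-r(R_i)$. For $i\ge1$, the set $R_i\setminus Y_i$ contains $R_{i-1}$, and
$$r(R_i\setminus Y_i)\le\nu(R_i\setminus Y_i)=\nu(R_{i-1})=r(R_{i-1})+d_{i-1}.$$
Thus the rows in $R_i$ are spanned by those in $R_{i-1}$, those in $Y_i$, and at most $d_{i-1}$ further vectors. By induction, $\nu-d_m=r(\Sigma^*)\le r(Y)+\sum_{i<m}d_i$. Since $|P^*|=\nu$, we also have $r(Y)\le r(P^*)+|Y|-\nu$. Therefore
$$\nu-r(P^*)\le|Y|-\nu+\sum_{i=0}^md_i.\tag{6}$$

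We next show that $Y$ is not much larger than $P^*$. Condition on $W$, and fix an observed prefix $p$ of length $h\le T$. Let $\psi(\tau)$ be the probability that $p$ is free over $R_{h,\tau}\setminus\{p\}$. This event does not involve $\xi_p$, and $\psi$ is non-increasing. We have
$$\Pr[p\in P^*]=\int_0^1\psi(\tau)\,d\tau,\qquad \Pr[p\in Y]=\sum_{j=0}^{q-1}(\tau_{j+1}-\tau_j)\psi(\tau_j).$$
For $j\ge1$, we have $\tau_{j+1}-\tau_j\le(1+\eta)(\tau_j-\tau_{j-1})$. Hence
$$\Pr[p\in Y]\le\tau_1+(1+\eta)\Pr[p\in P^*].$$
The expected number of observed prefixes is $O(n)$. Summing over $p$ and averaging over $W$ gives $\mathbb E|Y|\le(1+\eta)\mathbb E\nu+O(1)$. Finally, Lemma 2 gives $\mathbb Ed_i\lesssim V(\sqrt n)$ for each $i$. Substituting these bounds in (6) proves the lemma. □

*Proof of Theorem 3.* Lemmas 1–3 give the existence of $\beta$ and parts (a) and (b). With $\eta=n^{-\delta}$, the bound in Lemma 4 is at most $n^{\rho-\delta+o(1)}$. The same bound holds for $S^*$, because the reversed language is rational, has full support, and has the same function $V$. By (1) and $\operatorname{rank}\mathbf H\le\nu$, the loss in (c) is at most the sum of the row loss and the column loss. The final statement follows from Markov's inequality. □

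Lemma 1 also gives $\mathbb EN\le n^{\beta+o(1)}$. Once the distinct strings are tabulated, LONGEST-FIRST thus runs in time at most $n^{\beta+o(1)}$ with probability tending to $1$. The term $r^\omega$ in the algebraic bounds is $n^{\omega\beta/(2-\beta)+o(1)}$, which is polynomially larger even if $\omega=2$.

## 6 Conclusions

The structural rank of a Hankel matrix equals its generic rank, and it is asymptotic to the numerical rank on samples from any rational language with full support on at least two symbols. One almost-linear-time matching algorithm finds a minimal basis in the first case and a block of nearly full rank in the second.

For unperturbed counts, we do not obtain exactly full rank, and Theorem 3 covers whole-string counts rather than overlapping substring counts. Our results also concern rank alone and do not bound the singular values of the selected block.

## References

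R. Bailly, F. Denis, and L. Ralaivola. 2009. Grammatical inference as a principal component analysis problem. In *ICML*, pages 33–40.

B. Balle, A. Quattoni, and X. Carreras. 2012. Local loss optimization in operator models: A new insight into spectral learning. In *ICML*, pages 1819–1826.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1987. Occam's razor. *Information Processing Letters*, 24(6):377–380.

C. Bordenave, M. Lelarge, and J. Salez. 2011. The rank of diluted random graphs. *Annals of Probability*, 39(3):1097–1121.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. 2023. A deterministic almost-linear time algorithm for minimum-cost flow. In *FOCS*.

H. Y. Cheung, T. C. Kwok, and L. C. Lau. 2013. Fast matrix rank algorithms and applications. *Journal of the ACM*, 60(5):31.

A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. 2023. The rank of sparse random matrices. *Random Structures & Algorithms*, 62(1):68–130.

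J. Edmonds. 1967. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B(4):241–245.

M. Fliess. 1974. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53:197–222.

M. Glasgow, M. Kwan, A. Sah, and M. Sawhney. 2023. The exact rank of sparse random graphs. arXiv:2303.05435.

D. Hsu, S. M. Kakade, and T. Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5):1460–1480.

A. Quattoni, X. Carreras, and M. Gallé. 2017. A maximum matching algorithm for basis selection in spectral learning. In *AISTATS*, pages 1477–1485.

G. Reißig. 2004. On the maximum rank of Toeplitz block matrices of blocks of a given pattern. In *MTNS*. arXiv:1305.4277.

A. Rouault. 1978. Lois de Zipf et sources markoviennes. *Annales de l'Institut Henri Poincaré B*, 14(2):169–188.

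Y. Zhao and G. Penn. A full numerical rank basis selection algorithm for spectral learning. University of Toronto.
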